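# The Sample Size Needed to Test Weak Separability under Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gauthier, Malhotra, and Troccoli Moretti (2024) test restrictions on preferences by first learning the demand function. With $\ell$ goods, their procedure uses about $\epsilon^{-(\ell+2)}$ observations to reach accuracy $\epsilon$. This paper determines how far that exponent can be lowered for weak separability when quantities are measured with error. We assume that normalized prices are uniform on $[1,2]^\ell$, that errors are Gaussian with known variance, and that utility and demand obey fixed, sufficiently generous smoothness bounds. For a given partition into $G\ge2$ groups, the largest with $k\ge2$ goods, detecting every demand at distance $\epsilon$ from the separable class takes $\epsilon^{-(\max\{G,k\}+2)+o(1)}$ observations. This many observations suffice to learn a separable demand, so no test improves on the exponent obtained by learning within the class. The lower bound uses rational alternatives that satisfy the Goldman–Uzawa restriction at every price the analyst can sample.

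**Keywords:** weak separability, measurement error, sample complexity, minimax testing

**JEL classification:** C12, C14, D11, D12

## 1 Introduction

An analyst who studies one group of goods in isolation relies on the decision maker (DM) having weakly separable preferences. The exact revealed preference test of this assumption is NP-hard (Echenique, 2014), and it makes no allowance for errors in the data. Gauthier, Malhotra, and Troccoli Moretti (2024), henceforth GMT, propose an approach that addresses both problems. They learn the demand function from random budgets and evaluate a functional restriction on the estimate. Their sample size comes from Beigman and Vohra (2006) and is of order $\epsilon^{-(\ell+2)}$ up to logarithms, where $\ell$ is the number of goods and $\epsilon$ is the accuracy of the estimate.

Learning a function in order to answer a yes-or-no question about it is often wasteful. A given Lipschitz regression function of $\ell$ variables, for example, can be tested with order $\epsilon^{-(\ell/2+2)}$ noisy observations. One might therefore expect that the learning step can be bypassed.

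We show that this is not possible for weak separability. Let $d$ be the larger of the number of groups and the size of the largest group. Suppose that prices are uniform on $[1,2]^\ell$, errors are Gaussian with known variance, and preferences obey the smoothness bounds of Section 2. Then the smallest sample that detects every departure of size $\epsilon$ satisfies

$$n^*(\epsilon)=\epsilon^{-(d+2)+o(1)}.$$

The upper bound comes from learning the demand within the separable class. The lower bound, which is our main contribution, applies to every test regardless of its running time. Table 1 gives some examples.

**Table 1: Exponent of $1/\epsilon$ in the sample size**

| Partition | GMT | Optimal |
|---|---|---|
| Three goods, in groups of two and one | $5$ | $4$ |
| Two groups, the larger of size $k$ | $\ell+2$ | $k+2$ |
| One group of $k$ goods, all others unrestricted | $\ell+2$ | $\max\{k,\ell-k+1\}+2$ |

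The result is not a general feature of noisy demand data. We show that linearity of Engel curves, the restriction implied by homotheticity, can be tested with exponent at most $\ell/2+2$. Separability from a single outside good requires exponent $\ell+1$.

The idea behind the lower bound is as follows. Separability requires the marginal rates of substitution within a group to agree whenever the same group bundle is bought. We build a DM who buys the same group bundles in two distant price regions, and we add a fine ripple to the subutility. Under the null, the ripple has the same sign in both regions. Under the alternative, it has opposite signs.

To compare the two ripples, the analyst must know which bundles are bought to within a wavelength. We prevent this with a second, random perturbation that is compatible with separability and depends on $d$ variables. Each unit of it moves the purchased bundle by half a wavelength in one region and a full wavelength in the other. The relative sign of the ripple is then confounded with the parity of a large number of hidden integers, which the analyst cannot recover from too small a sample.

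Section 2 sets out the model. Section 3 gives the test, and Section 4 proves the lower bound. Section 5 considers unknown error distributions, homotheticity, and local restrictions. Section 6 concludes.

### 1.1 Related Literature

Revealed preference tests of weak separability go back to Varian (1983), and Echenique (2014) and Cherchye, Demuynck, De Rock, and Hjertstrand (2015) establish their computational hardness. Aguiar and Kashaev (2021) incorporate measurement error into revealed preference analysis. Crawford and Tian (2026) study how restrictive the revealed preference conditions are as the number of goods grows. These papers do not bound the sample size that an arbitrary test needs.

The closest work is GMT and its revision (Gauthier, Malhotra, and Troccoli Moretti, 2026). The revision formulates the problem as we do, with a null class and alternatives at distance $\epsilon$ from it. It derives power guarantees from the same learning bound and notes that they extend to additive errors. We know of no earlier minimax lower bound for testing weak separability from noisy demand data.

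Our methods draw on nonparametric statistics. Ingster and Suslina (2003) and Comminges and Dalalyan (2013) treat problems in which testing is easier than estimation. Matching the moments of two priors is due to Lepski, Nemirovski, and Spokoiny (1999). Juditsky and Nemirovski (2002) use it to show that inequality restrictions such as monotonicity can be nearly as hard to test as to estimate. Separability, in contrast, imposes equalities, and demand depends nonlinearly on the objects we perturb. The new ingredient is a construction that matches moments under these constraints. We then compare likelihoods with a cumulant inequality of Féray, Méliot, and Nikeghbali (2016).

Our upper bound combines standard tools. That composite functions can be estimated at rates governed by their components is known from Juditsky, Lepski, and Tsybakov (2009) and Baraud and Birgé (2014).

## 2 Setup

There are $\ell\ge3$ goods, partitioned into given groups $g_1,\dots,g_G$ with $G\ge2$. The group $g_1=\{1,\dots,k\}$ is a largest one, and $k\ge2$. We set
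$$d=\max\{G,k\}.$$
The consumption set is $X=[1/(8\ell),1]^\ell$, income is one, and prices lie in $P=[1,2]^\ell$. The demand $x_u(p)$ maximizes $u$ over $\{x\in X:p\cdot x\le1\}$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1(P)$ and $L^2(P)$ norms. Since $P$ has volume one, $\|\cdot\|_1\le\|\cdot\|_2$.

**Definition 1 (Regularity).** A preference belongs to $\mathcal M_L$ if it has a strictly quasi-concave $C^2$ representation $u$ with positive partial derivatives, and its demand on $P$ is interior and $L$-Lipschitz. It belongs to $\mathcal M_L^*$ if $u$ can also be chosen so that $1/L\le\partial_iu\le L$ and $\|D^2u\|\le L$ on $X$.

For such a utility, define the inverse demand $\Pi_u(x)=\nabla u(x)/(x\cdot\nabla u(x))$. By the first-order conditions, an interior bundle $x$ is demanded at $p\in P$ if and only if $\Pi_u(x)=p$.

**Definition 2 (Weak Separability).** A preference belongs to $\mathcal C$ if it is represented by $F(v_1(x^1),\dots,v_G(x^G))$, where $x^j$ is the bundle of goods in $g_j$ and $F$ is strictly increasing in each argument.

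The case $G=2$ is the definition in GMT. When all groups but the first are singletons, we obtain the definition studied by Varian (1983) and Echenique (2014).

The analyst observes $(p_t,Y_t)_{t=1}^n$, where
$$Y_t=x_u(p_t)+e_t.$$
The prices are uniform on $P$, the errors are $N(0,\sigma^2I)$, and all are independent. Except in Section 5.1, $\sigma>0$ is known.

**Definition 3 (Sample Complexity).** Let $n^*(\epsilon)$ be the smallest $n$ for which some test has both of the following properties.

1. It rejects each preference in $\mathcal C\cap\mathcal M_L^*$ with probability at most $1/3$.
2. It rejects with probability at least $2/3$ each preference in $\mathcal M_L^*$ whose demand is at $L^2$ distance at least $\epsilon$ from all demands generated by $\mathcal C\cap\mathcal M_L^*$.

In words, the test must control its size and have power against every departure of size $\epsilon$. Throughout, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $\epsilon$ or $n$.

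### 2.1 Preference Learnability

We first show that separable demands behave like functions of $d$ variables.

**Lemma 1.** *For $\epsilon\in(0,1)$ there is a set $\mathcal N$ of demands generated by $\mathcal C\cap\mathcal M_L^*$, with $\log|\mathcal N|\le C\epsilon^{-d}$, such that every demand generated by this class is uniformly within $\epsilon/32$ of an element of $\mathcal N$.*

*Proof.* Take a separable $u$ satisfying the bounds in Definition 1. Let $v_j(x^j)$ be the number $t$ for which $t\mathbf 1$ is indifferent to $x^j$ within group $j$, and let $F(t_1,\dots,t_G)=u(t_1\mathbf 1,\dots,t_G\mathbf 1)$. Replacing one group at a time gives $u=F(v_1,\dots,v_G)$.

The functions $v_j$, $\nabla v_j$, and $\nabla F$ have at most $d$ arguments. By the implicit function theorem, they are bounded and Lipschitz with constants independent of $u$. Bounded Lipschitz functions on a $d$-dimensional cube can be covered by $\exp(C\delta^{-d})$ uniform balls of radius $\delta$ (Kolmogorov and Tikhomirov, 1959). Hence the class splits into $\exp(C\delta^{-d})$ parts such that $|\Pi_u-\Pi_{u'}|\le C\delta$ on $X$ whenever $u$ and $u'$ are in the same part.

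If $p\in P$ is farther than $C\delta$ from the boundary, then $p'=\Pi_u(x_{u'}(p))$ lies in $P$, with $|p'-p|\le C\delta$ and $x_u(p')=x_{u'}(p)$. Thus $|x_u(p)-x_{u'}(p)|\le C\delta$. The Lipschitz property extends this bound to all of $P$. Take $\delta=c\epsilon$ and choose one demand from each part. ∎

The next lemma uses a median-of-means tournament, as in Lugosi and Mendelson (2020).

**Lemma 2.** *From $C\epsilon^{-(d+2)}$ observations one can select $\hat x\in\mathcal N$ so that $\|\hat x-x_u\|_2\le\epsilon/4$ with probability at least $0.9$ for every preference in $\mathcal C\cap\mathcal M_L^*$. This remains true for independent, identically distributed observations whose errors, conditional on prices, have mean zero and a bounded second moment.*

*Proof.* Divide the data into $C\epsilon^{-d}$ blocks of size $C\epsilon^{-2}$. Say that $f$ beats $f'$ if $f$ has the smaller sum of squared residuals in more than half of the blocks. Select a candidate that beats every candidate at distance at least $\epsilon/8$ from itself, or an arbitrary candidate if there is none.

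Let $f^*\in\mathcal N$ be within $\epsilon/32$ of $x_u$, and suppose $\rho=\|f-f^*\|_2\ge\epsilon/8$. The variable $|Y-f(p)|^2-|Y-f^*(p)|^2$ has mean at least $(3\rho/4)^2-(\rho/4)^2=\rho^2/2$ and variance at most $C\rho^2$. By Chebyshev's inequality, $f^*$ wins each block with probability at least $3/4$. By Hoeffding's inequality and a union bound, it beats all such $f$ with probability at least $0.9$. On that event $f^*$ qualifies for selection, and every qualifying candidate is within $\epsilon/8$ of $f^*$. ∎

## 3 Testing Procedure

The test learns within the separable class and then checks the fit.

1. Use the first half of the data to select $\hat x$ as in Lemma 2.
2. On the second half, compute the average $S$ of $|Y_t-\hat x(p_t)|^2-\ell\sigma^2$.
3. Reject if $S>\epsilon^2/2$.

**Theorem 3.1.** *For $\epsilon\in(0,1)$, we have $n^*(\epsilon)\le C\epsilon^{-(d+2)}$.*

*Proof.* Given $\hat x$, the statistic $S$ has mean $\|\hat x-x_u\|_2^2$ and variance at most $C/n$. Under the null, the mean is at most $\epsilon^2/16$ with probability at least $0.9$. Under the alternative it is at least $\epsilon^2$, because $\hat x$ is generated by the null class. Chebyshev's inequality gives the required size and power once $n\ge C\epsilon^{-4}$. This holds because $d\ge2$. ∎

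The procedure searches a set of exponential size. It attains the optimal sample exponent, but we make no claim about its running time.

## 4 Lower Bound

We now state the main result.

**Theorem 4.1.** *There is $L_0=L_0(\ell)$ such that the following holds for all $L\ge L_0$ and $\nu>0$. For each sufficiently small $\epsilon$, there are finite sets $\mathcal A_0\subset\mathcal C\cap\mathcal M_L^*$ and $\mathcal A_1\subset\mathcal M_L^*$ with two properties.*

1. *Every demand generated by $\mathcal A_1$ is at $L^1$ distance at least $\epsilon$ from every demand generated by $\mathcal C\cap\mathcal M_L$.*
2. *For every test using $n\le\epsilon^{-(d+2)+\nu}$ observations,*
$$\min_{\mathcal A_1}\mathbb P(\text{reject})\le\max_{\mathcal A_0}\mathbb P(\text{reject})+o(1),$$
*where $o(1)\to0$ as $\epsilon\to0$, uniformly over tests.*

In words, with fewer observations the guaranteed power of a test is asymptotically no greater than its size. The first property refers to the larger class $\mathcal M_L$. The lower bound therefore also applies when the analyst assumes only that the DM is in $\mathcal M_L$, and in either norm. Together with Theorem 3.1, it gives the optimal exponent.

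**Corollary 1.** *If $L\ge L_0$, then $n^*(\epsilon)=\epsilon^{-(d+2)+o(1)}$ as $\epsilon\to0$.*

The rest of this section proves Theorem 4.1. We set $\sigma=1$, since other values only change constants.

### 4.1 The Baseline Preference

Write $x=(y,z)$, where $y\in\mathbb R^k$ is the first group and $z\in\mathbb R^m$, with $m=\ell-k$, collects the other goods. Let
$$v(y)=\frac1k\sum_i\log(2ky_i),\qquad w(z)=\frac1m\sum_j\log(2mz_j),\qquad \Lambda(\tau)=-\frac{\log2}{3\pi}\sin\frac{\pi\tau}{\log2}.$$
Since $|\Lambda'|\le1/3$, the map $\tau\mapsto\tau+\Lambda(\tau)$ is a diffeomorphism of $\mathbb R$. With $\operatorname{logit}W=\log(W/(1-W))$, define $\Gamma$ by $\Gamma(0)=0$ and $\operatorname{logit}\Gamma'(\tau+\Lambda(\tau))=\Lambda(\tau)$. The baseline utility is
$$u_0=U(v,w),\qquad U(v,w)=w+\Gamma(v-w).$$

Let $\lambda_y$ and $\lambda_z$ be the average log prices of the goods in $y$ and $z$, and let $\tau=\lambda_z-\lambda_y$. Suppose the marginal utilities of the goods in $y$ are multiplied by $1+\alpha$. Substitution shows that the first-order conditions are then solved by
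$$y_i=\frac{W}{kp_i},\qquad z_j=\frac{1-W}{mp_{k+j}},\qquad \operatorname{logit}W=\log(1+\alpha)+\Lambda\big(\tau+\log(1+\alpha)\big).\tag{1}$$
At $\alpha=0$ this is the baseline demand $x_0(p)=(y_0(p),z_0(p))$. It is interior because $W\in(0.48,0.52)$.

Let $b(p)$ be the derivative of $\log x$ in (1) with respect to $\alpha$ at zero, with logarithms taken coordinatewise. We single out the two corners $p^{(1)}=(\mathbf1,\mathbf1)$ and $p^{(2)}=(\mathbf1,2\cdot\mathbf1)$ of $P$.

**Lemma 3.**

*(a) For $a=1,2$, we have $3b_1(p^{(a)})=a$.*

*(b) On $P$, we have $v(y_0(p))\le-c\min_a|p-p^{(a)}|$.*

*(c) There are $\gamma_0>0$ and $L_0$ such that every $u$ with $\|u-u_0\|_{C^2(X)}\le\gamma_0$ is strongly concave, represents a preference in $\mathcal M_{L_0}^*$, and satisfies $|x_u(p)-x_0(p)|\le C\sup_X|\nabla u-\nabla u_0|$.*

*Proof.* (a) By (1), $b_1=(1-W)(1+\Lambda'(\tau))$. At both corners $W=1/2$, while $\Lambda'(0)=-1/3$ and $\Lambda'(\log2)=1/3$.

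(b) The function $\log(2W)$ is concave in $\operatorname{logit}W$, so $\log(2W)\le\Lambda(\tau)/2$. Therefore
$$v(y_0(p))=\log(2W)-\lambda_y\le\tfrac12\Lambda(\lambda_z)-\tfrac56\lambda_y.$$
Both $\lambda_y$ and $\lambda_z$ lie in $[0,\log2]$, and $\Lambda(\lambda_z)\le-c\min\{\lambda_z,\log2-\lambda_z\}$. The claim follows.

(c) Consider a direction with proportional changes $\hat y_i$ and $\hat z_j$, and use bars for averages. The second derivative of $u_0$ in this direction is
$$-\Gamma'\,\overline{\hat y^2}-(1-\Gamma')\,\overline{\hat z^2}+\Gamma''\big(\overline{\hat y}-\overline{\hat z}\big)^2.$$
We have $\Gamma''=\Gamma'(1-\Gamma')\Lambda'/(1+\Lambda')\le\Gamma'(1-\Gamma')/4$. Also,
$$\Gamma'(1-\Gamma')\big(\overline{\hat y}-\overline{\hat z}\big)^2\le\Gamma'\,\overline{\hat y^2}+(1-\Gamma')\,\overline{\hat z^2}.$$
Thus $u_0$ is strongly concave on $X$, as is every $u$ close to it in $C^2$.

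Adding the optimality inequalities for $x_u$ and $x_0$ gives
$$c|x_u-x_0|^2\le\big(\nabla u(x_u)-\nabla u_0(x_u)\big)\cdot(x_u-x_0).$$
This proves the stated bound and shows that $x_u$ is interior for small $\gamma_0$. The bordered Hessian has a uniformly bounded inverse, so $x_u$ is uniformly Lipschitz. ∎

### 4.2 Two Families of Perturbations

Fix $\kappa\in(0,1/2)$ and integers
$$K\ge d/\kappa,\qquad J=2Kd+1,\qquad M>K(d+2)/\kappa.$$
For a small $r>0$, put $\eta=r^\kappa$ and $h=r/\eta$. Note that $r\le\eta^2$ and $h\le\eta$. From now on, constants may depend on $\kappa,K,J,M$, except for those written $C_0$. All limits are taken as $r\to0$.

**The ripple.** Let $\beta$ be a smooth function supported in $(-2,2)$ and equal to one on $[-1,1]$. The bundles $z_0(p^{(1)})$ and $z_0(p^{(2)})$ are distinct, so we may fix a smooth $\chi(z)$ that equals $(-1)^a$ near $z_0(p^{(a)})$. The index $\iota=0$ will denote the null and $\iota=1$ the alternative. Set $\chi_0\equiv1$ and $\chi_1=\chi$, and define
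$$\omega_\iota(x)=\gamma r^2\,\chi_\iota(z)\,\beta\big(v(y)/\eta\big)\cos\frac{3\pi\log y_1}{r}.$$
Here $\gamma>0$ is a small constant that depends only on $\ell$ and the partition.

**The random perturbation.** Define $T(x)=(v(y)+\omega_\iota(x),\,T'(x))\in\mathbb R^d$, where
$$T'(x)=(y_2,\dots,y_k)\ \text{ if }d=k,\qquad T'(x)=\Big(\sum_{i\in g_j}\log x_i\Big)_{j=2}^G\ \text{ otherwise.}$$
Let $\varphi$ be smooth and supported in $(0,1)^d$, with $\varphi(q)=q_1$ on the *plateau* $[\frac1{4J},1-\frac1{4J}]^d$. For coefficients $\xi_{j\mu}\in\{0,\dots,M\}$, let
$$\Psi(q)=rh\sum_{j=1}^J\sum_{\mu\in\mathbb Z^d}\xi_{j\mu}\,\varphi\Big(\frac qh-\mu-\frac jJ\mathbf1\Big).$$
We call the terms with a given $j$ a *layer*. Within a layer the supports are disjoint, and only finitely many coefficients matter. The perturbed utilities are
$$u_{\iota,\xi}=U\big(v+\omega_\iota+\Psi(T),\,w\big).$$
Let $\mathcal A_\iota$ be the set of preferences they represent. We give it the prior under which the $\xi_{j\mu}$ are independent $\mathrm{Binomial}(M,1/2)$ variables, and write $\mathbb E_\iota$ for the corresponding expectation.

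We have $|\nabla\omega_\iota|+|\nabla\Psi|\le Cr$, $\|D^2\Psi\|\le C\eta$, and $\|D^2\omega_\iota\|\le C_0\gamma+o(1)$. It follows that
$$\|u_{\iota,\xi}-u_0\|_{C^2}\le C_0\gamma+o(1),\qquad|\nabla u_{\iota,\xi}-\nabla u_0|\le Cr.$$
For small $\gamma$ and $r$, Lemma 3(c) gives $\mathcal A_\iota\subset\mathcal M_{L_0}^*$ and
$$|x_{u_{\iota,\xi}}(p)-x_0(p)|\le C_1r.\tag{2}$$
In particular, two such utilities that agree on the ball of radius $C_1r$ around $x_0(p)$ have the same demand at $p$. We refer to this as *locality*.

Every $u_{0,\xi}$ is weakly separable. If $d=k$, the function $v+\omega_0+\Psi(T)$ depends only on $y$ and serves as the first subutility. Otherwise the subutilities are the coordinates of $T$, and $\Psi$ is part of the aggregator, which is increasing because $|\nabla\Psi|\le Cr$.

### 4.3 Distance from Weak Separability

**Lemma 4.** *There is $c_1>0$ such that, for small $r$, every demand generated by $\mathcal A_1$ is at $L^1$ distance at least $c_1r\eta^\ell$ from every demand generated by $\mathcal C\cap\mathcal M_L$.*

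*Proof.* Fix $u=u_{1,\xi}$ and write $\Pi=\Pi_u$.

1\. *The same group bundles are bought near both corners.* Price each good in $y$ at $e^{\eta/4}$. Price the goods in $z$ either all at $e^{3\eta/4}$ or all at $2e^{-\eta/4}$. Then $\tau$ equals $\eta/2$ or $\log2-\eta/2$, and $\Lambda$ takes the same value at both. The two baseline demands therefore share the same $y$, and $|v(y)|\le\eta/2$.

Take balls $B$, $B_1$, $B_2$ of radius $c\eta$ around this $y$ and the two values of $z$. The map $\Pi$ is Lipschitz and within $Cr=o(\eta)$ of $\Pi_{u_0}$. For small $c$, it thus sends each $B\times B_a$ to points of $P$ at distance at least $c\eta$ from the boundary. Moreover, $|v|<\eta$ on $B$ and $\chi=(-1)^a$ on $B_a$.

2\. *The marginal rates of substitution differ.* On $B\times B_a$,
$$\frac{\partial_1u}{\partial_2u}=\frac{\big(1/k-3\pi\gamma r(-1)^a\sin(3\pi\log y_1/r)\big)/y_1}{1/(ky_2)+Q},$$
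where $Q=\partial_2\Psi(T)/(1+\partial_1\Psi(T))$ if $d=k$, and $Q=0$ otherwise. When $d=k$, changing $z$ moves $T$ by $O(r^2)$. In both cases, then, $Q=O(r)$ and $Q$ changes with $z$ by $O(r^2)$.

For at least half of the points $y\in B$, the sine has absolute value at least $1/2$. For these $y$ and all $z\in B_1$, $z'\in B_2$, the prices $p=\Pi(y,z)$ and $p'=\Pi(y,z')$ satisfy
$$|p_1/p_2-p'_1/p'_2|\ge cr.\tag{3}$$

3\. *No separable demand is close.* Suppose $\tilde x$ is generated by $\mathcal C\cap\mathcal M_L$ and $\|\tilde x-x_u\|_1<c_1r\eta^\ell$. Fix a small $\theta>0$. Draw $y,z,z'$ uniformly from $B,B_1,B_2$. Since the inverse of $\Pi$ is Lipschitz, $p$ and $p'$ have densities at most $C\eta^{-\ell}$. By Fubini's theorem and Markov's inequality, there is a draw for which (3) holds and $|\tilde x-x_u|$ has average at most $Cc_1r$ on each of the closed balls of radius $\theta r$ around $p$ and $p'$.

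The function $|\tilde x-x_u|$ is $2L$-Lipschitz. Given any $\theta'>0$, it is therefore at most $\theta'r$ on both balls once $c_1$ is small enough. Choosing $\theta'$ small, we obtain
$$|\tilde p-\Pi(\tilde x(\tilde p))|=|\Pi(x_u(\tilde p))-\Pi(\tilde x(\tilde p))|\le\theta r$$
for all $\tilde p$ in either ball. Hence $\tilde p\mapsto p+\tilde p-\Pi(\tilde x(\tilde p))$ maps the first ball into itself. By Brouwer's theorem, that ball contains $\tilde p$ with $\Pi(\tilde x(\tilde p))=p$, that is, $\tilde x(\tilde p)=(y,z)$. Likewise, the second ball contains $\tilde p'$ with $\tilde x(\tilde p')=(y,z')$.

For a separable preference, the marginal rate of substitution between goods 1 and 2 depends only on $y$. Thus $\tilde p_1/\tilde p_2=\tilde p'_1/\tilde p'_2$, and the left side of (3) is at most $C\theta r$. This is a contradiction for small $\theta$. ∎

### 4.4 Moments of Demand

Let $T_0(p)=(v,T')(x_0(p))$. Call layer $j$ *clear* at $p$ if every coordinate of $T_0(p)/h-(j/J)\mathbf1$ is at least $1/(3J)$ away from the integers. In that case, let $\mu=\mu(p,j)$ be the integer part of this vector.

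If $|x-x_0(p)|\le Cr$, then $|T(x)-T_0(p)|/h=O(\eta)$. For a clear layer and small $r$, the point $T(x)/h-\mu-(j/J)\mathbf1$ is thus inside the plateau. By locality, $\xi_{j\mu}$ is the only coefficient of that layer that affects demand at $p$.

The next lemma says that demand depends on this coefficient through its parity and otherwise varies slowly. Changing the hypothesis has the same effect as changing the parity. The proof is in the Appendix.

**Lemma 5.** *Let layer $j$ be clear at $p$, let $\mu=\mu(p,j)$, and fix the coefficients of the other layers. There are smooth functions $x^+,x^-:[0,M]\to X$, not depending on $\iota$ or on layer $j$'s coefficients, such that*
$$x_{u_{\iota,\xi}}(p)=\begin{cases}x^+(\xi_{j\mu})&\text{if }\xi_{j\mu}+\iota\text{ is even},\\ x^-(\xi_{j\mu})&\text{if }\xi_{j\mu}+\iota\text{ is odd}.\end{cases}$$
*For $0\le i\le M$, their $i$-th derivatives are bounded by $C\eta^i$, uniformly in $p$ and the fixed coefficients.*

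**Lemma 6.** *Let $Z$ be a product of at most $2K$ factors, each of which is the demand for some good at some price in $P$. Then $|\mathbb E_0Z-\mathbb E_1Z|\le C\eta^M$.*

*Proof.* For a given price, each of the $d$ coordinates prevents at most one layer from being clear. Since $J>2Kd$, some layer $j$ is clear at all the prices appearing in $Z$. Condition on the other layers, and group the factors of $Z$ by the value of $\mu(p,j)$. Different groups depend on different coefficients, so they are independent. Their products are bounded by one, and it suffices to treat a single group.

By Lemma 5, the product over a group equals $Z^+(\xi_{j\mu})$ or $Z^-(\xi_{j\mu})$ according to the parity of $\xi_{j\mu}+\iota$. The $M$-th derivatives of $Z^\pm$ are $O(\eta^M)$ by the product rule. The two expectations differ by
$$2^{-M}\sum_{s=0}^M(-1)^s\binom Ms\big(Z^+(s)-Z^-(s)\big).$$
Up to sign, the sum is an $M$-th finite difference with unit step. It is bounded by the supremum of the $M$-th derivative of $Z^+-Z^-$. ∎

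### 4.5 Indistinguishability

A *dependency graph* for a family of random variables has one vertex for each variable, and any two disjoint subfamilies with no edge between them are independent. We use the following result.

**Theorem 4.2 (Féray, Méliot, and Nikeghbali, 2016, Chapter 9).** *Suppose $N$ random variables are bounded in absolute value by $A$ and have a dependency graph of maximum degree $\Delta$. Then the $i$-th cumulant of their sum is at most $2^{i-1}i^{i-2}N(\Delta+1)^{i-1}A^i$ in absolute value.*

Let $\mathbb Q_\iota$ be the distribution of the dataset when the preference is drawn from the prior on $\mathcal A_\iota$.

**Lemma 7.** *If $n\le\eta^3r^{-2}h^{-d}$, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ tends to zero.*

*Proof.* Discarding observations cannot increase the distance, so we take $n=\lfloor\eta^3r^{-2}h^{-d}\rfloor$. Put $f=x_{u_{\iota,\xi}}-x_0$. Relative to the distribution of the data under $x_0$, the density of $\mathbb Q_\iota$ is $\mathbb E_\iota e^H$, where
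$$H=\sum_{t=1}^n\Big[(Y_t-x_0(p_t))\cdot f(p_t)-\tfrac12|f(p_t)|^2\Big]$$
and the expectation is over $\xi$ with the data held fixed.

1\. *Cells.* Partition $P$ into the sets $P_\mu=\{p:T_0(p)\in h(\mu+[0,1)^d)\}$. At most $Ch^{-d}$ of them are nonempty. Each has volume at most $Ch^d$, because $x_0$ is bi-Lipschitz and $(v,T')$ is a submersion on $X$.

Write $H=\sum_\mu H_\mu$, where $H_\mu$ collects the observations in $P_\mu$. By locality, $H_\mu$ depends only on coefficients $\xi_{j\mu'}$ with $|\mu'-\mu|_\infty\le2$. For fixed data, the $H_\mu$ thus have a dependency graph of degree less than $9^d$.

2\. *Typical datasets.* Call a dataset typical if $\sum_t|Y_t|\le Cn$ and $|H_\mu|\le\eta$ for all $\mu$, $\iota$, and $\xi$. We claim that the data are typical with probability $1-o(1)$, uniformly over true preferences in $\mathcal A_0\cup\mathcal A_1$.

The first condition follows from Chebyshev's inequality for large $C$. Since $\eta^3r^{-2}\ge r^{-1/2}$, Chernoff's bound shows that with probability $1-o(1)$ every cell contains at most $C\eta^3r^{-2}$ observations. Given such prices, (2) implies that each $H_\mu$ is Gaussian with mean and variance $O(\eta^3)$. Hence $|H_\mu|>\eta$ with probability at most $2e^{-c/\eta}$. For each $\mu$, only a bounded number of values of $\iota$ and the relevant coefficients must be considered. A union bound proves the claim.

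3\. *High-order cumulants.* Fix a typical dataset, and let $\mathrm{cum}_{i,\iota}$ be the $i$-th cumulant of $H$ under $\mathbb E_\iota$. Theorem 4.2 and $i^i\le e^ii!$ give
$$|\mathrm{cum}_{i,\iota}|/i!\le Ch^{-d}(C\eta)^i.$$
For small $r$, the cumulant series has radius of convergence greater than one. Its exponential agrees near zero with the entire function $\lambda\mapsto\mathbb E_\iota e^{\lambda H}$, and hence also at $\lambda=1$. Consequently,
$$\Big|\log\mathbb E_\iota e^H-\sum_{i=1}^K\frac{\mathrm{cum}_{i,\iota}}{i!}\Big|\le Cr^{-d}\eta^{K+1}\le C\eta.$$

4\. *Low-order cumulants.* The function $H$ is a quadratic polynomial in the demands at $p_1,\dots,p_n$. The absolute values of its coefficients sum to at most $Cn$. For $i\le K$, Lemma 6 therefore gives
$$|\mathbb E_0H^i-\mathbb E_1H^i|\le Cn^i\eta^M,$$
while $|\mathbb E_\iota H^i|\le Cn^i$. The $i$-th cumulant is a fixed linear combination of products of moments whose orders sum to $i$. Thus
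$$|\mathrm{cum}_{i,0}-\mathrm{cum}_{i,1}|\le Cn^K\eta^M\le Cr^{\kappa M-K(d+2)}\to0.$$

By steps 3 and 4, the ratio of the two densities is $1+o(1)$ uniformly over typical datasets. By step 2, the other datasets have probability $o(1)$ under both distributions. ∎

*Proof of Theorem 4.1.* Given $\epsilon$, define $r$ by $\epsilon=c_1r\eta^\ell=c_1r^{1+\kappa\ell}$. Lemma 4 gives the first property. The sample size allowed by Lemma 7 is
$$r^{-(d+2)+\kappa(d+3)}\ge c\,\epsilon^{-\frac{d+2-\kappa(d+3)}{1+\kappa\ell}}.$$
Choose $\kappa$ so small that the fraction exceeds $d+2-\nu$. For small $\epsilon$ and $n\le\epsilon^{-(d+2)+\nu}$, the average rejection probabilities of any test under the two priors then differ by $o(1)$. This gives the second property. ∎

## 5 Extensions and Other Properties

### 5.1 Unknown Error Distributions and Homotheticity

The test of Section 3 uses the error variance, whereas GMT only assume an upper bound on it. Suppose now that observations are independent and identically distributed, with $\mathbb E[e\mid p]=0$ and $\mathbb E[|e|^2\mid p]$ below a known positive constant. The lower bound continues to apply, since Gaussian errors are a special case. For the upper bound we use a standard quadratic statistic.

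**Lemma 8.** *Let $V$ be a closed linear subspace of $L^2(P;\mathbb R^\ell)$, and let $f$ have known bounds on its size and Lipschitz constant. From $C\epsilon^{-(\ell/2+2)}$ observations $Y=f(p)+e$, one can distinguish $\operatorname{dist}(f,V)\le\epsilon/4$ from $\operatorname{dist}(f,V)\ge\epsilon$ with error probability at most $0.1$.*

*Proof.* Divide $P$ into $N\le C\epsilon^{-\ell}$ equal cubes, so that the step function $\bar f$ of cube averages satisfies $\|f-\bar f\|_2\le\epsilon/8$. Let $\theta$ be its coefficient vector in the orthonormal basis of scaled indicators. Then $\operatorname{dist}(\bar f,V)^2=\theta^\top A\theta$ for a known symmetric matrix $A$ with eigenvalues in $[0,1]$.

Let $Z_t\in\mathbb R^{\ell N}$ equal $\sqrt N\,Y_t$ in the block of the cube containing $p_t$, and zero elsewhere. We have $\mathbb EZ_t=\theta$, and $\mathbb EZ_tZ_t^\top$ has norm at most $C$. The average of $Z_t^\top AZ_{t'}$ over $t\ne t'$ therefore has mean $\theta^\top A\theta$ and variance at most $C(\theta^\top A\theta/n+N/n^2)$. The mean is at most $(3\epsilon/8)^2$ in the first case and at least $(7\epsilon/8)^2$ in the second. Compare the average with $\epsilon^2/2$ and apply Chebyshev's inequality. ∎

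**Proposition 1.** *Under these weaker assumptions on errors, a test satisfying Definition 3 exists with $C\epsilon^{-(\max\{d,\ell/2\}+2)}$ observations. If there are two groups, or all groups but one are singletons, the optimal exponent is again $d+2$ for $L\ge L_0$.*

*Proof.* Select $\hat x$ by Lemma 2. On a fresh sample, apply Lemma 8 to $f=x_u-\hat x$ with $V=\{0\}$. In both of the listed cases $d\ge\ell/2$, so the bound matches Theorem 4.1. ∎

With income normalized, homotheticity implies that $x(\lambda p)=x(p)/\lambda$ whenever both prices are in $P$. Let $V_H$ be the closed linear span of the square-integrable functions with this property. Lemma 8 immediately gives the following.

**Corollary 2.** *With $C\epsilon^{-(\ell/2+2)}$ observations, there is a test that rejects each homothetic preference in $\mathcal M_L$ with probability at most $0.1$, and rejects each preference in $\mathcal M_L$ whose demand is at distance at least $\epsilon$ from $V_H$ with probability at least $0.9$.*

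### 5.2 Local Restrictions

GMT test weak separability through the Slutsky restriction of Goldman and Uzawa (1964), which involves demand and its derivatives at a single price. Our alternatives show a limit of such restrictions on a bounded set of prices.

**Proposition 2.** *For small $r$, every demand generated by $\mathcal A_1$ coincides, near each $p\in P$, with a demand generated by $\mathcal C\cap\mathcal M_L^*$. Hence no restriction on demand and its derivatives at single prices in $P$ characterizes the demands generated by $\mathcal C\cap\mathcal M_L^*$ among those generated by $\mathcal M_L^*$, for $L\ge L_0$.*

*Proof.* Let $u^{(a)}$ be obtained from $u_{1,\xi}$ by replacing $\chi$ with the constant $(-1)^a$. The arguments of Section 4.2 show that it belongs to $\mathcal C\cap\mathcal M_L^*$ and satisfies (2).

Let $p\in P$ be more than $1/4$ away from the other corner $p^{(3-a)}$. By Lemma 3(b), either the ripple vanishes on the ball of radius $C_1r$ around $x_0(p)$, or $p$ is within $C\eta$ of $p^{(a)}$ and $\chi=(-1)^a$ on that ball. By locality, $u^{(a)}$ and $u_{1,\xi}$ have the same demand at $p$. The two sets of prices so described are open in $P$ and cover it. The last claim follows from Lemma 4. ∎

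*Remark.* This does not contradict the Goldman–Uzawa theorem, which concerns all prices. A similar gap between local and global structure is known for additive representations (Segal, 1992; Chateauneuf and Wakker, 1993). Theorem 4.1 shows that here the gap is costly: detecting only the failures that local restrictions miss already requires the full sample exponent.

## 6 Conclusion

With uniform prices, Gaussian errors of known variance, and sufficiently generous smoothness bounds, the optimal sample exponent for testing weak separability is $\max\{G,k\}+2$. The exponent $\ell+2$ used by GMT can always be lowered, by exactly one in their three-good application. The whole gain can be obtained by learning within the separable class.

Three questions remain open. Our bounds differ by a factor $\epsilon^{-o(1)}$. Our upper bound uses bounds on the derivatives of utility, in addition to the Lipschitz bound on demand. Finally, our lower bound compares two corners of the price set, and it does not determine the sample size needed against alternatives that must violate the Slutsky restriction itself.

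## Appendix

This appendix proves Lemma 5. Fix $p$, the clear layer $j$, and $\mu=\mu(p,j)$.

### Auxiliary Utilities

If $v(y_0(p))<-3\eta$, the ripple vanishes within distance $O(r)$ of $x_0(p)$, and we set $a=0$. Otherwise, Lemma 3(b) places $p$ within $C\eta$ of a corner $p^{(a)}$, with $a\in\{1,2\}$. In that case $\chi_\iota=(-1)^{a\iota}$ near $z_0(p)$, and Lemma 3(a) gives
$$|3b_1(p)-a|\le C\eta.\tag{4}$$

For real $s\in[0,M]$ and $\varsigma=\pm1$, modify $u_{\iota,\xi}$ as follows. Replace $\xi_{j\mu}$ by $s$ and the other coefficients of layer $j$ by zero. Replace the ripple, including its occurrence in $T$, by
$$\omega=\varsigma^a\gamma r^2\,\beta(v/\eta)\cos\Big(\pi\Big(\frac{3\log y_1}{r}-as\Big)\Big).$$
The resulting utility satisfies the bounds of Section 4.2, including (2). Let $x^\varsigma(s)$ be its demand at $p$, which is smooth in $s$ by the implicit function theorem.

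When $s=\xi_{j\mu}$ and $\varsigma=(-1)^{s+\iota}$, this utility agrees with $u_{\iota,\xi}$ on the ball of radius $C_1r$ around $x_0(p)$. Locality gives the identity in Lemma 5. It remains to bound the derivatives of $x^\varsigma$.

### First-Order Conditions

Let $\Psi^\circ$ be the sum of the other layers. Because layer $j$ is clear, the auxiliary utility near $x_0(p)$ is $U(v+\psi,w)$, where
$$\psi=\omega+\Psi^\circ(T)+rs\,(v+\omega-q_0),\qquad q_0=h(\mu_1+j/J),$$
and $|v+\omega-q_0|\le h$. Its gradient is
$$U_1(v+\psi,w)\big[(1+\alpha)\nabla v+\rho\big]+U_2(v+\psi,w)\nabla w,\tag{5}$$
with
$$\alpha=rs,\qquad\rho=(1+rs)\nabla\omega+(DT)^\top\nabla\Psi^\circ(T).$$

Regard $(\alpha,\psi,\rho)$ in (5) as free parameters. Demand solves the equation stating that (5), divided by its inner product with $x$, equals $p$. At zero parameters this is $\Pi_{u_0}(x)=p$, whose Jacobian is invertible because $x_0$ is a smooth inverse. By the implicit function theorem and compactness of $P$, for small parameters the solution near $x_0(p)$ is
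$$\log x=\Theta(p,\alpha,\psi,\rho).$$
Here $\Theta$ is smooth and depends only on $u_0$. By (1), $\Theta(p,0)=\log x_0(p)$ and $\partial_\alpha\Theta(p,0)=b(p)$.

Change variables by writing $\log x=\log x_0(p)+r(sb(p)+\zeta)$. By (2), the value $\zeta(s)$ corresponding to $x^\varsigma(s)$ is bounded. It solves
$$\zeta=\Phi(s,\zeta):=r^{-1}\big[\Theta(p,rs,\psi,\rho)-\Theta(p,0)\big]-sb(p),\tag{6}$$
where $\psi$ and $\rho$ are evaluated at the bundle $x(s,\zeta)$.

### Derivative Bounds

Let $s$ range over $[0,M]$ and $\zeta$ over a fixed ball containing all the solutions. Call a function of $(s,\zeta)$ *slow* if each partial derivative of order $i\ge0$ in $s$, and of any order in $\zeta$, is $O(\eta^i)$. The bounds must be uniform in $r$, $p$, and the fixed coefficients.

Sums and products of slow functions are slow. A smooth function with bounded derivatives, evaluated at a constant plus a slow function, is also slow. The functions $\eta s$, $hs$, $rs$, and $\sqrt r\,s$ are slow. We now verify in turn that the terms in (6) are slow.

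1. The bundle $x(s,\zeta)$ is slow. For a fixed smooth $f$, so is $(f(x)-f(x_0(p)))/h$, since it is the inner product of $\eta(sb+\zeta)$ with an average of gradients of $f$ in logarithmic coordinates. As $h\le\eta$, the ratio $v/\eta$ is a constant plus a slow function.

2. If $a=0$, then $\omega=0$. Otherwise the argument of the cosine is a constant plus $\pi(3b_1(p)-a)s+3\pi\zeta_1$, and this last expression is slow by (4). Hence $\omega/r^2$ and $\nabla\omega/r$ are slow.

3. It follows that $DT$ is slow and that $T/h$ is a constant plus a slow function. Therefore $\Psi^\circ(T)/(rh)$, $\nabla\Psi^\circ(T)/r$, and $s(v+\omega-q_0)=(hs)(v+\omega-q_0)/h$ are slow. Thus $\psi/r$ and $\rho/r$ are slow.

4. Put $\vartheta=(s,\psi/r,\rho/r)$. In the Taylor expansion of (6), the term linear in $s$ cancels, leaving
$$\Phi=\partial_\psi\Theta(p,0)\frac\psi r+\partial_\rho\Theta(p,0)\frac\rho r+R(p,r\vartheta)\big[\sqrt r\,\vartheta,\sqrt r\,\vartheta\big],$$
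where $R$ is a smooth bilinear remainder. Hence $\Phi$ is slow.

Next consider $\partial_\zeta\Phi$. We have $\partial_\zeta x=O(r)$, $\nabla\psi=O(r)$, and $D^2\Psi^\circ=O(\eta)$. The only contribution that does not tend to zero therefore comes from $\partial_\zeta(\nabla\omega/r)$, whose norm is at most $C_0\gamma+o(1)$. Taking $\gamma$ small, we obtain $\|\partial_\zeta\Phi\|\le1/2$ for small $r$.

Differentiate (6) $i\ge1$ times in $s$. Then $(I-\partial_\zeta\Phi)\zeta^{(i)}$ is a finite sum of terms
$$\partial_s^{i_0}\partial_\zeta^l\Phi\,\big[\zeta^{(i_1)},\dots,\zeta^{(i_l)}\big],\qquad i_0+i_1+\dots+i_l=i,\quad1\le i_1,\dots,i_l<i.$$
By induction, $\zeta^{(i)}=O(\eta^i)$. Since $\log x^\varsigma(s)=\log x_0(p)+r(sb(p)+\zeta(s))$ and $r\le\eta$, the $i$-th derivative of $x^\varsigma$ is also $O(\eta^i)$. ∎
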